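\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,cite,hyperref}
\usepackage[top=2.8cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Conjugate gradients for boundary null controls]{Convergence rate of the conjugate gradient method for boundary null controls of the heat equation with Wentzell boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the heat equation on an interval with a Dirichlet control and a Wentzell boundary condition, assuming that the free system is exponentially stable. We determine the speed of the Hilbert Uniqueness Method with conjugate gradients, run from zero in exact arithmetic in the $H^{-1}$ state space. Without penalization, the $k$-th control $f_k$ and the null control $f$ of minimum energy $\mathcal E(T)$ satisfy $\sqrt k\,\|f_k-f\|^2\to-\mathcal E'(T)/\varpi^2$ for every initial state, where $\varpi$ is the lemniscate constant. For initial states outside a hyperplane, we find the asymptotic number of iterations needed to reach a small tolerance, uniformly in the penalization parameter $\eps\in[0,1]$. At a fixed tolerance, the worst-case number is asymptotic to $\pi^{-2}\log^2(1/\eps)$, against $\eps^{-1/4+o(1)}$ for a distributed control in the $L^2$ state space. Finally, with a control on a whole face, the unpenalized error is $O(k^{-1/10})$ in a rectangle. In a three-dimensional box with square section it is at least $c(\log k)^{-3/2}$, for almost every initial state with respect to a Gaussian measure.
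\end{abstract}
\maketitle

\section{Introduction}
Fix $T>0$ and real numbers $a,b,d$ with $ad>0$ and $b/d<1$. This article concerns the computation of null controls for
\begin{equation}\label{sys}
\begin{cases}
u_t=u_{xx}, & 0<x<1,\ 0<t<T,\\
u(0,t)=f(t), & 0<t<T,\\
au_{xx}(1,t)+du_x(1,t)-bu(1,t)=0, & 0<t<T,\\
(u(\cdot,0),u(1,0))=U_0,
\end{cases}
\end{equation}
where $f\in L^2(0,T)$. The condition $b/d<1$ means that the free system is exponentially stable. Chorfi, Ismailov, Maniar and \"Oner \cite{CIMO} proved that \eqref{sys} is null controllable, using the moment method \cite{FR}. They computed controls by the penalized Hilbert Uniqueness Method (HUM) with a conjugate gradient (CG) iteration, and left its convergence analysis open. They also reported that the iteration is much slower than for distributed controls, and attributed this to the control acting at a single point. Our aim is to find the true speed of this iteration.

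For the heat equation, HUM with CG goes back to Carthel, Glowinski and Lions \cite{CGL}; see also \cite{GLH,Bo}. The underlying linear equation is severely ill-posed \cite{MuZ,BK}. Micu and Zuazua \cite{MiZ} showed that, for a single Fourier mode and Dirichlet conditions, its solution lies in no Sobolev space of negative order. Kindermann \cite{Ki} and, recently, Kwon \cite{Kw} studied rates with respect to the penalization parameter. As for the iteration itself, regularization theory gives upper bounds in terms of source conditions and singular values \cite[Chapter 7]{EHN}, and CG converges superlinearly for a fixed penalization \cite{Win}; see also \cite{BeKu}. These results give no lower bound for a prescribed initial state. To our knowledge, the rate at which CG reaches the null control has not been determined for the boundary controlled heat equation, even with classical boundary conditions.

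Here we obtain this rate with its exact constant. All our results concern the continuous problem in exact arithmetic, with zero initial guess and, for boundary controls, the $H^{-1}$ state norm. Let $f$ be the null control of minimum energy $\mathcal E(T)=\|f\|^2$, and let $f_k$ be the control produced by $k$ unpenalized CG steps. Theorem \ref{main} states that, for every $U_0$,
\begin{equation}\label{law}
\lim_{k\to\infty}\sqrt k\,\|f_k-f\|^2_{L^2(0,T)}=-\frac{\mathcal E'(T)}{\varpi^2},
\qquad \varpi=2\int_0^1\frac{dx}{\sqrt{1-x^4}}=2.622\ldots
\end{equation}
The limit is positive when $U_0$ is outside a closed hyperplane. Thus CG converges algebraically in spite of the ill-posedness, and no method working in the same Krylov spaces is faster. For $U_0$ outside this hyperplane, Theorem \ref{count} gives the asymptotic number of iterations for a small tolerance, uniformly in the penalization $\eps\in[0,1]$.

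Theorem \ref{worst} shows that, in the worst case over $U_0$ and at a fixed tolerance, the comparison suggested in \cite{CIMO} is reversed as $\eps\to0$. The boundary control needs about $\pi^{-2}\log^2(1/\eps)$ iterations, while a distributed control with the $L^2$ state norm needs $\eps^{-1/4+o(1)}$. Theorem \ref{dim} treats controls on a whole face in higher dimension. Algebraic convergence survives in a rectangle, but fails for almost every Gaussian initial state in a three-dimensional box with square section.

Several tools come from elsewhere. Root-exponential decay of the eigenvalues of Hankel operators is due to Widom \cite{Wid}, and our proof of the version needed here uses products in the style of Newman \cite{Ne}. The extension of exponential sums to the half-line is due to Schwartz \cite{Sc}. Lemma \ref{bla} solves a constrained equilibrium problem of the kind introduced by Rakhmanov \cite{Ra}; a constant related to $\varpi$ occurs in the small-time cost estimate of Dard\'e and Ervedoza \cite{DE}. Low-rank Lyapunov identities are a known source of upper bounds on singular values \cite{BT}. The main new step is to use such an identity for lower bounds, both on the gaps between the eigenvalues of the Gramian and on the individual spectral components of $f$.

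Section \ref{s2} describes the setting and the algorithm. Section \ref{s3} represents the minimum energy control, and Section \ref{s4} studies the Gramian. The convergence theorems are proved in Section \ref{s5}, and Section \ref{s6} deals with dimensions two and three. Section \ref{s7} lists some open questions.

\section{The control problem and the algorithm}\label{s2}
As in \cite{CIMO}, let $H=L^2(0,1)\oplus\mathbb R$, with squared norm $\int_0^1u^2+\frac ad u_1^2$. Let $A$ be the positive self-adjoint operator associated with the form $\int_0^1v_x^2-\frac bd v(1)^2$ on
\[
H_1=\{(v,v(1)):v\in H^1(0,1),\ v(0)=0\}.
\]
The state space $\mathcal H$ is the dual of $H_1$, with norm $\|A^{-1/2}\cdot\|_H$. By \cite[Section 3]{CIMO}, the eigenvalues $\lambda_n=\mu_n^2$, $n\ge0$, of $A$ are simple, $\mu_n=\pi n+O(1/n)$, and the eigenvectors are $Y_n=(\sin\mu_nx,\sin\mu_n)$. In the orthonormal basis $\mu_nY_n/\|Y_n\|_H$ of $\mathcal H$, System \eqref{sys} reads
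\[
x_n'=-\lambda_nx_n+\beta_nf,\qquad \beta_n=\|Y_n\|_H^{-1}\to\sqrt2 .
\]
We identify $\mathcal H$ with $\ell^2$ and $A$ with $\operatorname{diag}(\lambda_n)$. For the boundary control we only use
\begin{equation}\label{hyp}
\mu_0>0,\quad \inf_n(\mu_{n+1}-\mu_n)>0,\quad \sup_n|\mu_n-\pi n|<\infty,\quad 0<\inf_n\beta_n\le\sup_n\beta_n<\infty .
\end{equation}
The letters $c,C$ denote positive constants, which may depend on $T$ and change from line to line.

Write $\hat\xi(z)=\int\xi(t)e^{-zt}dt$, and define the Hilbert--Schmidt operator
\[
L:L^2(0,\infty)\to\ell^2,\qquad (L\xi)_n=\beta_n\hat\xi(\lambda_n).
\]
Let $L_T$ be its restriction to $L^2(0,T)$. If $\theta(t)=f(T-t)$, the final state is $e^{-TA}U_0+L_T\theta$. The Gramians are $Q=L_TL_T^*$ and $Q_\infty=LL^*$, so that
\begin{equation}\label{gram}
Q_{nm}=\beta_n\beta_m\frac{1-e^{-(\lambda_n+\lambda_m)T}}{\lambda_n+\lambda_m}.
\end{equation}
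Under \eqref{hyp} the system is null controllable in every positive time \cite{FR,CIMO}. Equivalently, $\|e^{-TA}w\|\le C\|L_T^*w\|$. Since $(L^*w)(T+\cdot)=L^*e^{-TA}w$, it follows that
\begin{equation}\label{equiv}
Q\le Q_\infty\le CQ .
\end{equation}
From now on $f$ is the null control of minimum norm, $\theta=f(T-\cdot)$ and $\mathcal E(T)=\|f\|^2$. Thus $\theta\in(\ker L_T)^\perp$ and $L_T\theta=-e^{-TA}U_0$.

For $\eps\ge0$, the HUM equation is $(Q+\eps)\phi=-e^{-TA}U_0$. Each application of $Q$ costs one adjoint solve and one forward solve.

\smallskip
\noindent\rule{\textwidth}{1pt}
\textbf{Algorithm 1:} HUM with CG

\noindent\rule{\textwidth}{1pt}
\textbf{1} Set $\phi_0=0$ and $\rho_0=\psi_0=-e^{-TA}U_0$.\\
\textbf{2} For $k=0,1,\dots$, as long as $\rho_k\ne0$, put $\alpha_k=\|\rho_k\|^2/\ip{(Q+\eps)\psi_k}{\psi_k}$ and
\[
\phi_{k+1}=\phi_k+\alpha_k\psi_k,\quad \rho_{k+1}=\rho_k-\alpha_k(Q+\eps)\psi_k,\quad
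\psi_{k+1}=\rho_{k+1}+\frac{\|\rho_{k+1}\|^2}{\|\rho_k\|^2}\psi_k .
\]
If $\rho_k=0$, keep all later iterates equal to the $k$-th one.\\
\textbf{3} The $k$-th control is $f_k(t)=(L_T^*\phi_k)(T-t)$.

\noindent\rule{\textwidth}{1pt}
\smallskip

The number of iterations for the tolerance $\delta$ is
\[
k_{\eps,\delta}=\min\{k:\|\rho_k\|\le\delta\|\rho_0\|\}.
\]
When $\eps=0$, the vector $-\rho_k$ is the final state produced by $f_k$.

\begin{remark}
Up to the isometry $A:H_1\to\mathcal H$, where $H_1$ carries the form norm, this is the standard CG iteration for the dual problem of \cite{CIMO}. In Step 5 of the algorithm printed there, the forward problem starts from $U_0$. In the standard iteration it starts from $0$, so that a linear map is applied to the search direction.
\end{remark}

The operator $Q$ is compact, and it is injective by uniqueness for Dirichlet series. Let $q_1\ge q_2\ge\cdots>0$ be its eigenvalues, with orthonormal eigenvectors $w_j$. The functions $v_j=q_j^{-1/2}L_T^*w_j$ form an orthonormal basis of $(\ker L_T)^\perp$. We put
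\[
r_j=\log(1/q_j),\qquad \nu_j=\ip{\theta}{v_j}^2=q_j^{-1}\ip{U_0}{e^{-TA}w_j}^2,\qquad \mathcal N(r)=\sum_{q_j\le e^{-r}}\nu_j .
\]
Let $\mathcal P_k^\eps$ be the set of real polynomials $p$ of degree at most $k$ with $p(-\eps)=1$, and let
\[
m_k^2=\min_{p\in\mathcal P_k^\eps}\|p(Q)\rho_0\|^2=\min_{p\in\mathcal P_k^\eps}\sum_jp(q_j)^2q_j\nu_j .
\]

\begin{lemma}\label{cg}
For $\eps=0$ we have
\begin{equation}\label{err}
\|f_k-f\|^2=\min_{p\in\mathcal P_k^0}\sum_jp(q_j)^2\nu_j ,
\end{equation}
and for every $\eps\ge0$,
\begin{equation}\label{res}
m_k\le\min_{i\le k}\|\rho_i\|\le\sqrt{k+1}\,m_k .
\end{equation}
For each $p\in\mathcal P_k^\eps$ there is $\tilde p(q)=\prod_i\frac{x_i-q}{x_i+\eps}$ in $\mathcal P_k^\eps$, with all $x_i\ge0$, such that $|\tilde p|\le|p|$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
We use two standard properties of CG. The residuals are mutually orthogonal, and $\phi_k$ minimizes $\frac12\ip{(Q+\eps)\phi}{\phi}-\ip{\rho_0}{\phi}$ on $\mathcal K_k=\operatorname{span}\{Q^i\rho_0:i<k\}$. For $\eps=0$ this functional equals $\frac12\|L_T^*\phi-\theta\|^2-\frac12\|\theta\|^2$, which gives \eqref{err}.

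If $\rho_0,\dots,\rho_k$ are nonzero, the vectors $p(Q)\rho_0$ with $p\in\mathcal P_k^\eps$ are their affine combinations. Hence $m_k^{-2}=\sum_{i\le k}\|\rho_i\|^{-2}$, and \eqref{res} follows. Otherwise all terms in \eqref{res} vanish.

Finally, write $p(q)=\prod_i(1-\zeta_i(q+\eps))$ and replace each $\zeta_i\in\mathbb C$ by the nearest point of $[0,1/\eps]$, or of $[0,\infty)$ if $\eps=0$. This does not increase its distance to $1/(q+\eps)$ for $q>0$.
\end{proof}

\section{The minimum energy control and the moment problem}\label{s3}
Let $\mathbb H_+$ and $\mathbb H_-$ be the Hardy spaces of the right and left half-planes \cite{Ga}. They are the transforms of $L^2(0,\infty)$ and $L^2(-\infty,0)$, and are orthogonal complements for the norm $\|F\|^2=\frac1{2\pi}\int|F(iy)|^2dy$. Let $P_\pm$ be the corresponding projections. The Blaschke product
\[
B(z)=\prod_{n\ge0}\frac{\lambda_n-z}{\lambda_n+z}
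\]
has modulus one on $i\mathbb R$, and the transform of $\ker L$ is $B\mathbb H_+$. Hence $\xi\in L^2(0,\infty)$ belongs to $\mathcal X:=(\ker L)^\perp$ if and only if $\hat\xi/B\in\mathbb H_-$.

To estimate such products, we put, for $\lambda,x>0$ and a measure $\sigma$ on $(0,\infty)$,
\[
K(\lambda,x)=\log\Big|\frac{x+\lambda}{x-\lambda}\Big|,\qquad V_\sigma(\lambda)=\int K(\lambda,x)\,d\sigma(x).
\]
We recall the elementary integrals
\begin{equation}\label{ints}
\int_0^\infty K(\lambda,x)\frac{dx}x=\frac{\pi^2}2,\qquad
\int_0^\infty K(\lambda,x)\frac{dx}{2\pi\sqrt x}=\sqrt\lambda,\qquad
\int_s^\infty\frac{K(\lambda,x)\,dx}{\sqrt{x^2-s^2}}=\pi\arcsin\min\Big(1,\frac\lambda s\Big).
\end{equation}
The last one follows by differentiating in $\lambda$ and substituting $y^2=x^2-s^2$. We say that a set $X$ \emph{follows} $\sigma$ with constant $D$ if $|\#(X\cap I)-\sigma(I)|\le D$ for every bounded interval $I$.

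\begin{lemma}\label{disc}
Let $X$ follow $\sigma$ with constant $D$, and let $\lambda>0$ and $N\ge3$.
\begin{enumerate}
\item[(a)] If $d\sigma\le N\,dx/x$ on $[\lambda/3,3\lambda]$, then $\prod_{x\in X}\big|\frac{x-\lambda}{x+\lambda}\big|\le CN^De^{-V_\sigma(\lambda)}$.
\item[(b)] If $|x-\lambda|\ge(x+\lambda)/N$ on $X\setminus\{\lambda\}$, then $\prod_{x\in X\setminus\{\lambda\}}\big|\frac{x-\lambda}{x+\lambda}\big|\ge N^{-D}e^{-V_\sigma(\lambda)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $\{x:K(\lambda,x)>t\}$ are bounded intervals. Integrating over $0<t<\log N$, we see that the sum of $\min(K,\log N)$ over $X$ and its integral against $\sigma$ differ by at most $D\log N$. This gives (b). For (a), note also that $(K-\log N)_+$ is supported in $[\lambda/3,3\lambda]$ and has integral at most $C/N$ against $dx/x$.
\end{proof}

\begin{lemma}\label{bla}
We have $|B'(\lambda_n)|^{-1}\le C(1+n)^Ce^{\mu_n}$. For $R\ge3$ there is a factorization $B=B_RG_R$ into two subproducts such that, for all $n$,
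\begin{equation}\label{fac}
|B_R(\lambda_n)|\le CR^Ce^{-R},\qquad \Big|\frac{G_R(\lambda_n)}{B'(\lambda_n)}\Big|\le C(1+n)^Ce^{R},\qquad
h_R:=-G_R'(0)=\frac{\pi}{2\varpi^2R}+O(R^{-2}).
\end{equation}
Moreover, for each $\lambda\ge0$,
\begin{equation}\label{delay}
0\le1-G_R(\lambda)\le h_R\lambda,\qquad \lim_{R\to\infty}\frac{1-G_R(\lambda)}{h_R}=\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $s(t)=(2\varpi t/\pi)^2$. For $0<R\le\infty$, let $\sigma_R$ be the measure with density
\[
\frac2{\pi^2}\int_0^R\frac{\mathbf 1_{\{s(t)<x\}}\,dt}{\sqrt{x^2-s(t)^2}} .
\]
By the definition of $\varpi$, we have $d\sigma_\infty=dx/(2\pi\sqrt x)$. Therefore $\Lambda=\{\lambda_n\}$ follows $\sigma_\infty$, and Lemma \ref{disc}(b) with $N=C(1+n)$ gives the bound on $B'(\lambda_n)$.

By \eqref{ints}, $V_{\sigma_R}\le R$, with equality on $[s(R),\infty)$. Treating $x\le2s(R)$ and $x>2s(R)$ separately, we also get $d\sigma_R\le CR\,dx/x$. The positive measure $\sigma'=\sigma_\infty-\sigma_R$ is supported in $[s(R),\infty)$, and
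\[
V_{\sigma'}(\lambda)\ge\sqrt\lambda-R,\qquad \int\frac2x\,d\sigma'(x)=\int_R^\infty\frac{2\,dt}{\pi s(t)}=\frac\pi{2\varpi^2R}.
\]
Put $C_*=\sup|\mu_n-\pi n|$ and $t_n=\sigma'\big((0,(\pi n-C_*)_+^2]\big)$, so that $0\le t_n-t_{n-1}\le1$. Let $X$ consist of those $\lambda_n$, $n\ge1$, for which $\lfloor t_n\rfloor>\lfloor t_{n-1}\rfloor$. Then $X\subset[s(R),\infty)$, $X$ follows $\sigma'$, and $\Lambda\setminus X$ follows $\sigma_R$, with constants independent of $R$.

Let $G_R$ be the product over $X$ and $B_R$ the product over $\Lambda\setminus X$. The first two estimates in \eqref{fac} follow from Lemma \ref{disc}(a), since $B_R(\lambda_n)=0$ unless $\lambda_n\in X$. Next, $h_R=\sum_X2/x$ differs from $\int2x^{-1}d\sigma'$ by at most $C/s(R)$. The inequality in \eqref{delay} follows from $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[-1,1]$. The limit follows by expanding $\log G_R(\lambda)$.
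\end{proof}

For $y\in\ell^2$ we put
\[
\gamma_n(y)=\frac{e^{-\lambda_nT}y_n}{\beta_nB'(\lambda_n)},\qquad g_y(z)=\sum_n\frac{\gamma_n(y)}{z-\lambda_n}\in\mathbb H_- .
\]
By Lemma \ref{bla}, $\sum\lambda_n|\gamma_n(y)|\le C\|y\|$. The function $Bg_y$ lies in $\mathbb H_+$ and takes the value $e^{-\lambda_nT}y_n/\beta_n$ at $\lambda_n$. Consequently,
\begin{equation}\label{proj}
\text{if $L\xi=e^{-TA}y$, then the orthogonal projection of $\xi$ on $\mathcal X$ has transform $Bg_y$.}
\end{equation}
Since $1/(\lambda-z)$ is the transform of $e^{\lambda t}\mathbf 1_{t<0}$, we also have
\begin{equation}\label{pair}
\ip{F}{g_y}=-\sum_n\gamma_n(y)F(-\lambda_n),\qquad F\in\mathbb H_- .
\end{equation}

By \eqref{equiv}, $\theta$ has an extension $\tilde\theta\in\mathcal X$ with $\|\tilde\theta\|\le C\|\theta\|$. It satisfies $L\tilde\theta=e^{-TA}y^0$, where
\[
y^0=-U_0+L\big(\tilde\theta(T+\cdot)\big),\qquad \|y^0\|\le C\|U_0\|.
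\]
We write $g=g_{y^0}$ and $\gamma_n=\gamma_n(y^0)$. By \eqref{proj}, the transform of $\tilde\theta$ is $Bg$. We define
\[
\kappa=\kappa_T(U_0)=\sum_n\gamma_n .
\]

\begin{proposition}\label{amp}
For each $T>0$, $\kappa_T$ is a nonzero continuous linear form on $\mathcal H$. The function $\mathcal E$ is real analytic and $\mathcal E'(T)=-\kappa^2$. If $U_0\ne0$, then $\kappa_T(U_0)$ vanishes only for isolated values of $T$.
\end{proposition}
\begin{proof}
Define the symmetric operator $M=M(T)$ by
\[
\ip{My}{y'}=\ip{g_y}{g_{y'}}=\sum_{n,m}\frac{\gamma_n(y)\gamma_m(y')}{\lambda_n+\lambda_m}.
\]
It is analytic in $T$, tends to $0$ as $T\to\infty$, and satisfies $\ip{M'y}{y}=-(\sum_n\gamma_n(y))^2$. For $\xi\in L^2(0,\infty)$, property \eqref{proj} applied to $\xi(\cdot-T)$ gives $\ip{\tilde\theta(T+\cdot)}{\xi}=\ip{My^0}{L\xi}$. Hence
\[
\tilde\theta(T+\cdot)=L^*My^0,\qquad (I-Q_\infty M)y^0=-U_0 .
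\]
Thus $I-Q_\infty M$ is onto. It is invertible because $Q_\infty$ is compact, and the first assertion follows. Furthermore,
\[
\mathcal E(T)=\ip{My^0}{y^0}-\|L^*My^0\|^2=\ip{M(I-Q_\infty M)^{-1}U_0}{U_0}.
\]
The derivative of the last operator is $(I-MQ_\infty)^{-1}M'(I-Q_\infty M)^{-1}$, so $\mathcal E'=\ip{M'y^0}{y^0}=-\kappa^2$. If $U_0\neq0$, then $\mathcal E$ is positive and tends to $0$ at infinity, so it is not constant.
\end{proof}

\section{Spectral analysis of the Gramian}\label{s4}
\subsection{The eigenvalues}
\begin{proposition}\label{eig}
As $j\to\infty$, we have $r_j=\pi\sqrt j+O(\log j)$.
\end{proposition}
\begin{proof}
By \eqref{equiv} we may replace $Q$ by $Q_\infty$. We then apply the min-max principle to the form $\mathfrak q(F)=\sum\beta_n^2|F(\lambda_n)|^2$ on $\mathbb H_+$. Let $j$ be large, let $Y>0$, and put $Z=Ye^{2\pi\sqrt j}$. The points $x_i=Ze^{-2\pi\sqrt i}$, $1\le i\le j$, follow the measure
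\[
d\sigma=\frac1{2\pi^2}\log\frac Zx\ \mathbf 1_{(Y,Z)}(x)\,\frac{dx}x
\]
with constant $2$. By \eqref{ints}, and since $\int K(\lambda,x)|\log(x/\lambda)|\,dx/x$ is a finite constant,
\[
-C-C\sqrt j\,\frac Y\lambda\le V_\sigma(\lambda)-\frac14\log_+\frac Z\lambda\le C .
\]
The upper estimate holds for all $\lambda>0$, and the lower one for $\lambda\ge2Y$.

First take $Y=1/j$, and let $P$ be the Blaschke product with zeros $x_i$. Lemma \ref{disc}(a) gives $|P(\lambda_n)|^2\le j^C\min(1,\sqrt{\lambda_n/Z})$. For $F$ in the subspace $P\mathbb H_+$, which has codimension $j$, we obtain
\[
\mathfrak q(F)\le C\|F\|^2\sum_n\frac{|P(\lambda_n)|^2}{\lambda_n}\le j^CZ^{-1/2}\|F\|^2 .
\]
Hence $q_{j+1}\le j^Ce^{-\pi\sqrt j}$.

Next take $Y=j^4$, and let $F$ lie in the span of the $j$ functions $1/(z+x_i)$. The intervals $[(1-1/j)x_i,x_i]$ are disjoint, and the $i$-th one contains at least $c\sqrt{x_i}/j$ of the numbers $\lambda_n$. Let $y_i$ be one of these at which $|F|$ is smallest. Then
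\[
\mathfrak q(F)\ge\frac cj\sum_i\sqrt{x_i}\,|F(y_i)|^2,\qquad
F(z)=\sum_iF(y_i)\frac{y_i+x_i}{z+x_i}\prod_{l\ne i}\frac{(z-y_l)(y_i+x_l)}{(z+x_l)(y_i-y_l)} .
\]
On $i\mathbb R$ we have $|z-y_l|\le|z+x_l|$. Also $\prod_{l}\frac{y_i+x_l}{y_i+y_l}\le4$. The points $y_l$ follow $\sigma$ with constant $4$, and their relative distances are at least $c/\sqrt j$. Lemma \ref{disc}(b) therefore yields
\[
\|F\|\le j^C\sum_i|F(y_i)|\sqrt{x_i}\,(Z/x_i)^{1/4}\le j^CZ^{1/4}\mathfrak q(F)^{1/2}.
\]
Hence $q_j\ge j^{-C}e^{-\pi\sqrt j}$.
\end{proof}

CG would treat a very tight cluster of eigenvalues as a single one. The next lemma excludes such clusters.

\begin{lemma}\label{sep}
The operator $A^{1/2}Q^2$ is bounded, and so $\ip{Aw_j}{w_j}\le Cq_j^{-4}$. The eigenvalues of $Q$ are simple, and
\[
\prod_{i\ne j}\frac{q_i+q_j}{|q_i-q_j|}\le Cq_j^{-5/2}\qquad\text{for all }j .
\]
\end{lemma}
\begin{proof}
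Since $0\le Q_{nm}\le C/(\lambda_n+\lambda_m)$, we have
\[
|(Qx)_n|\le C\lambda_n^{-3/4}\|x\|_{\ell^2},\qquad |(Qx)_n|\le C\lambda_n^{-1}\|x\|_{\ell^1}.
\]
Thus $Q:\ell^2\to\ell^1$ and $A^{1/2}Q:\ell^1\to\ell^2$ are bounded.

Let $\zeta=(\beta_n/\lambda_n)_n\in\ell^2$, and put $c_i=\ip{\zeta}{w_i}$ and $c_i'=\ip{e^{-TA}\zeta}{w_i}$. By \eqref{gram},
\[
A^{-1}Q+QA^{-1}=\zeta\otimes\zeta-e^{-TA}\zeta\otimes e^{-TA}\zeta,\qquad\text{so}\qquad
\ip{A^{-1}w_i}{w_l}=\frac{c_ic_l-c_i'c_l'}{q_i+q_l}.
\]
Let $I$ be a finite set containing $j$, and let $x=\sum_{i\in I}x_iw_i$ with $x_j=1$. Then
\[
1=\ip{x}{w_j}^2\le\ip{Aw_j}{w_j}\ip{A^{-1}x}{x}\le Cq_j^{-4}\int_0^\infty\Big(\sum_{i\in I}x_ic_ie^{-q_it}\Big)^2dt .
\]
The choice $I=\{j\}$ shows that no $c_j$ vanishes. The choice $I=\{i,j\}$ then shows that $q_i\ne q_j$. In general, by the M\"untz distance formula \cite{BE}, the minimum of the integral over the $x_i$ with $i\ne j$ is
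\[
\frac{c_j^2}{2q_j}\prod_{i\in I\setminus\{j\}}\Big(\frac{q_i-q_j}{q_i+q_j}\Big)^2 .
\]
Since $|c_j|\le\|\zeta\|$ and $I$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The spectral components of the control}
\begin{proposition}\label{tail}
For every $U_0\in\mathcal H$, we have $\displaystyle\lim_{r\to\infty}r\,\mathcal N(r)=\frac{\pi\kappa^2}{\varpi^2}$.
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1)$.

\emph{Upper bound.} Let $\xi=\sum_{q_j\le e^{-r}}\ip{\theta}{v_j}v_j$, extended by zero. Then $\mathcal N(r)=\|\xi\|^2=\ip{\tilde\theta}{\xi}$ and $\|L\xi\|\le e^{-r/2}\|\xi\|$. Put
\[
R=\frac{(1-\eta)r}2,\qquad G(z)=G_R(z)e^{-z/R^2},\qquad E(z)=\sum_n\frac{G(\lambda_n)\hat\xi(\lambda_n)}{B'(\lambda_n)(z-\lambda_n)}\in\mathbb H_- .
\]
By \eqref{fac}, $\|E\|\le CR^Ce^{-\eta r/2}\|\xi\|$. The function $G\hat\xi-BE\in\mathbb H_+$ vanishes at every $\lambda_n$. Hence $G\hat\xi=B(F+E)$ with $F\in\mathbb H_+$, and $\|F\|\le\|\xi\|$. Since $|G|=|B|=1$ on $i\mathbb R$,
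\[
\|\xi\|^2=\ip{Bg}{\hat\xi}=\ip{Gg}{F+E}\le\|P_+(Gg)\|\,\|\xi\|+\|g\|\,\|E\| .
\]
Now $P_-(Gg)=\sum\gamma_nG(\lambda_n)/(z-\lambda_n)$. By \eqref{delay} and dominated convergence,
\[
\|P_+(Gg)\|^2=\sum_{n,m}\gamma_n\gamma_m\frac{1-G(\lambda_n)G(\lambda_m)}{\lambda_n+\lambda_m}=(\kappa^2+o(1))h_R .
\]
Thus $\limsup r\mathcal N(r)\le\pi\kappa^2/((1-\eta)\varpi^2)$.

\emph{Lower bound.} Put $R=(1+\eta)r/2$, and define $\xi\in L^2(0,\infty)$ by
\[
\hat\xi(z)=B_R(z)\frac{1-G_R(z)}z=B(z)\frac{G_R(-z)-1}z .
\]
The second expression shows that $\xi\in\mathcal X$, and \eqref{fac} gives $\|L\xi\|\le CR^Ce^{-R}$. On $i\mathbb R$ we have $|1-G_R|^2=2\operatorname{Re}(1-G_R)$. Dividing the Poisson formula for $1-G_R(\lambda)$ by $\lambda$ and letting $\lambda\to0$, we find $\|\xi\|^2=h_R$.

By \eqref{pair},
\[
\ip{\hat\xi}{Bg_y}=-\sum_n\gamma_n(y)\frac{1-G_R(\lambda_n)}{\lambda_n}.
\]
For $y=y^0$ this gives $\ip{\xi}{\tilde\theta}=-(\kappa+o(1))h_R$. For $\psi$ supported in $(T,\infty)$ and $y=L(\psi(T+\cdot))$, it gives $|\ip{\xi}{\psi}|\le Ch_R\|\psi\|$ by \eqref{proj}. Hence $\|\xi\mathbf 1_{t>T}\|\le Ch_R$.

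By null controllability, there is $\xi'\in L^2(0,T)$ with $L\xi'=L(\xi\mathbf 1_{t>T})$ and $\|\xi'\|\le Ch_R$. Let $\xi_1=\xi\mathbf 1_{t<T}+\xi'$. Then $\|\xi_1\|^2=(1+o(1))h_R$ and $L\xi_1=L\xi$. In particular $\ip{\xi_1}{\theta}=\ip{\xi}{\tilde\theta}$. The component of $\xi_1$ along the $v_j$ with $q_j>e^{-r}$ has norm at most $e^{r/2}\|L\xi\|$. Therefore
\[
(|\kappa|+o(1))h_R\le\mathcal N(r)^{1/2}\|\xi_1\|+CR^Ce^{-\eta r/2}\|\theta\| .
\]
This gives $\liminf r\mathcal N(r)\ge\pi\kappa^2/((1+\eta)\varpi^2)$. We conclude by letting $\eta\to0$.
\end{proof}

Proposition \ref{tail} does not prevent $\theta$ from being carried by a sparse set of eigenvectors, in which case CG would converge faster. We now show that all but finitely many eigenvectors are present.

\begin{proposition}\label{wei}
If $\kappa\ne0$, there are $c>0$ and $j_0$ such that $\nu_j\ge cq_j^4$ for all $j\ge j_0$.
\end{proposition}
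\begin{proof}
Let $j$ be large. Write $q=q_j=e^{-r}$, denote by $w(n)$ the coordinates of $w=w_j$, and let $v=q^{-1/2}L^*w\in\mathcal X$. The transforms of $v$ and $v(T+\cdot)$ are
\[
W(z)=q^{-1/2}\sum_n\frac{\beta_nw(n)}{z+\lambda_n},\qquad W_T(z)=q^{-1/2}\sum_n\frac{\beta_nw(n)e^{-\lambda_nT}}{z+\lambda_n}.
\]
From \eqref{gram}, the equation $Qw=qw$, and the identity
$\frac{\lambda_n+\lambda_m}{(\lambda_n+z)(\lambda_m-z)}=\frac1{\lambda_n+z}+\frac1{\lambda_m-z}$, we obtain
\begin{equation}\label{key}
W(z)W(-z)-W_T(z)W_T(-z)=\sum_n\frac{2\lambda_nw(n)^2}{\lambda_n^2-z^2}.
\end{equation}
Let $S=(2\ip{A^{-1}w}{w})^{1/2}$. By Lemma \ref{sep}, $S^2\ge2/\ip{Aw}{w}\ge cq^4$. Identity \eqref{key} implies
\begin{equation}\label{two}
|W(0)|\ge S,\qquad |W|\le S+|W_T|\quad\text{on }i\mathbb R .
\end{equation}

We have $Lv=\sqrt q\,w+e^{-TA}y$, where $y=L(v(T+\cdot))$. Put $h=2/r$ and
\[
E(z)=\sum_n\frac{\sqrt q\,w(n)e^{h(z-\lambda_n)}}{\beta_nB'(\lambda_n)(z-\lambda_n)},\qquad F=\frac WB-g_y-E .
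\]
Since $|w(n)|\le\mu_nS$ and $\mu_n-h\lambda_n/2\le r/4$, Lemma \ref{bla} gives
\[
|E(z)|\le Cr^Ce^{-r/4}S\le ChS\qquad(\operatorname{Re}z\le0).
\]
The three terms defining $F$ belong to $\mathbb H_-$. On the other hand, $e^{-hz}BF$ belongs to $\mathbb H_+$ and vanishes at every $\lambda_n$, so $e^{-hz}F\in\mathbb H_+$. Hence $F$ is the transform of a function supported in $[-h,0]$. Let $F_*=\sup_{i\mathbb R}|F|<\infty$. Bernstein's inequality and the maximum principle give $|F'|\le hF_*$ in the left half-plane.

By \eqref{proj}, the projection of $v\mathbf 1_{t<T}$ on $\mathcal X$ has transform $W-Bg_y=B(F+E)$. By \eqref{pair}, it follows that
\begin{equation}\label{comp}
\ip{\theta}{v_j}=-\sum_n\gamma_n\,(F+E)(-\lambda_n)=-\kappa F(0)+O\big(h(F_*+S)\|U_0\|\big).
\end{equation}
Here $F$, $S$ and the implied constant do not depend on $U_0$, and the left side equals $-q^{-1/2}\ip{U_0}{e^{-TA}w}$. Taking the supremum over all unit initial states, we get
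\[
q^{-1/2}\|e^{-TA}w\|\le C|F(0)|+Ch(F_*+S).
\]
The same bound then holds for $|W_T|$ and $|g_y|$ on $i\mathbb R$. Inserting it into \eqref{two} gives
\[
S\le C|F(0)|+Ch(F_*+S),\qquad F_*\le S+C|F(0)|+Ch(F_*+S).
\]
For large $j$ the number $h$ is small, so $F_*+S\le C|F(0)|$. Then \eqref{comp} yields $|\ip{\theta}{v_j}|\ge\frac12|\kappa F(0)|\ge cS$.
\end{proof}

\section{Convergence of the algorithm}\label{s5}
Throughout this section $s=\pi\sqrt k$. Fix $j_0$, and let $I=\{j_0,\dots,j_0+k\}$ and $q_*=q_{j_0+k}=e^{-s+O(\log s)}$. Lagrange interpolation at the nodes $q_j$, $j\in I$, and Lemma \ref{sep} give, for $\deg p\le k$ and $x\ge0$,
\begin{equation}\label{lag}
|p(-x)|\le e^{Cs}\max_{j\in I}\Big(|p(q_j)|\prod_{i\in I\setminus\{j\}}\frac{q_i+x}{q_i+q_j}\Big).
\end{equation}
The product is at most $1$ if $x\le q_*$, and it is always at most $\prod_{i\in I}(1+x/q_i)$.

\begin{lemma}\label{pol}
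Fix $\eta\in(0,1/2)$, $C_0$ and $j_0$. There is $c_0>0$ such that the following holds for large $k$. Let $0\le\eps\le e^{-(1+3\eta)s}$, and let $p\in\mathcal P_k^\eps$ satisfy $|p(q_j)|\le C_0q_j^{-3}$ for $j\ge j_0$. Then, for some $r\in[(1+\eta)s,(1+2\eta-c_0)s]$,
\[
\text{either}\quad |p|\ge1-\eta\ \text{ on }[0,e^{-r}],\qquad\text{or}\quad |p|\ge\tfrac16e^{c_0s}\ \text{ on }J:=[e^{-r-c_0s},e^{-r}].
\]
\end{lemma}
\begin{proof}
By Lemma \ref{cg} we may assume that $p(q)=\prod_i\frac{x_i-q}{x_i+\eps}$ with $x_i\ge0$. By \eqref{lag},
\[
\prod_i\frac{x_i+q_*}{x_i+\eps}=p(-q_*)\le e^{Cs}.
\]
Every factor is at least $1$, and those with $x_i\le e^{-(1+\eta)s}$ are at least $e^{\eta s/2}$. The number of such zeros is therefore at most an integer $n_0$ independent of $k$.

Put $c_0=\eta/(3n_0+3)$, and divide $[(1+\eta)s,(1+2\eta)s]$ into $n_0+1$ equal parts. The interior of one part, say $(r-c_0s,r+2c_0s)$, contains no $\log(1/x_i)$. If $x_i\ge e^{-r+c_0s}$, the corresponding factor of $p$ is at least $1-2e^{-c_0s}$ on $[0,e^{-r}]$. The product of these factors is at least $1-2ke^{-c_0s}\ge1-\eta$. If $x_i\le e^{-r-2c_0s}$, the modulus of the factor is at least $e^{c_0s}/3$ on $J$. The first alternative holds if there is no zero of this second kind, and the second alternative holds otherwise.
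\end{proof}

If $\kappa\ne0$, Proposition \ref{tail} shows that the interval $J$ of the lemma satisfies
\begin{equation}\label{mass}
\sum_{q_j\in J}\nu_j\ge\mathcal N(r)-\mathcal N(r+c_0s)\ge\frac cs .
\end{equation}

\subsection{Convergence of the controls}
\begin{theorem}\label{main}
Let $ad>0$, $b/d<1$, $T>0$ and $U_0\in\mathcal H$. The controls of Algorithm 1 with $\eps=0$ satisfy
\[
\lim_{k\to\infty}\sqrt k\,\|f_k-f\|^2_{L^2(0,T)}=-\frac{\mathcal E'(T)}{\varpi^2}.
\]
The limit is positive if and only if $U_0$ is outside the closed hyperplane $\ker\kappa_T$. For each $U_0\ne0$, it is positive for all but isolated values of $T$.
\end{theorem}
\begin{proof}
Taking $p(q)=\prod_{j\le k}(1-q/q_j)$ in \eqref{err}, and using Propositions \ref{eig} and \ref{tail}, we get
\[
\|f_k-f\|^2\le\mathcal N(r_{k+1})=\frac{\kappa^2+o(1)}{\varpi^2\sqrt k}.
\]
For the reverse inequality we may assume $\kappa\ne0$. Let $p$ be a minimizer in \eqref{err}. Then $\sum p(q_j)^2\nu_j\le\|f\|^2$, so Proposition \ref{wei} gives $|p(q_j)|\le Cq_j^{-2}$ for $j\ge j_0$. Hence Lemma \ref{pol} applies. By \eqref{mass}, its second alternative is impossible for large $k$. The first one gives
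\[
\|f_k-f\|^2\ge(1-\eta)^2\,\mathcal N\big((1+2\eta)\pi\sqrt k\big).
\]
We apply Proposition \ref{tail} and let $\eta\to0$. The limit is thus $\kappa^2/\varpi^2$, and Proposition \ref{amp} completes the proof.
\end{proof}

\begin{remark}
The unpenalized control $f_k$ is the best approximation of $f$ generated by an element of $\mathcal K_k$. The lower bound in Theorem \ref{main} therefore holds for every method whose $k$-th iterate lies in $\mathcal K_k$. This includes gradient methods with arbitrary steps and momentum, started from zero, and Algorithm 1 with any choice $\eps=\eps(k)$. Since only \eqref{hyp} was used, the theorem also holds with a Dirichlet, Neumann or Robin condition at $x=1$, provided that the first eigenvalue is positive.
\end{remark}

\subsection{The number of iterations}
For $\eps\in[0,1]$, let $\ell=\log(1/\eps)\in[0,\infty]$ and
\[
\Phi(t)=\int_0^{t^2/\pi^2}(\pi\sqrt x-\ell)_+\,dx=\frac{(t-\ell)_+^2(2t+\ell)}{3\pi^2},\qquad \Psi(t)=\frac t2+\Phi(t),
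\]
with $\Phi=0$ when $\eps=0$.

\begin{theorem}\label{count}
Let $ad>0$, $b/d<1$ and $\kappa_T(U_0)\ne0$. As $\delta\to0$, uniformly in $\eps\in[0,1]$,
\[
k_{\eps,\delta}=\frac{1+o(1)}{\pi^2}\Big[\Psi^{-1}\Big(\log\frac1\delta\Big)\Big]^2 .
\]
In particular,
\[
k_{0,\delta}\sim\frac4{\pi^2}\log^2\frac1\delta,\qquad k_{\delta,\delta}\sim\frac1{\pi^2}\log^2\frac1\delta,\qquad
k_{\eps,\delta}\sim\Big(\frac3{2\pi}\log\frac1\delta\Big)^{2/3}\quad\text{for fixed }\eps\in(0,1] .
\]
\end{theorem}
\begin{proof}
Since $\Psi(t)\le t+t^3$, the number $\Psi^{-1}(\log(1/\delta))$ tends to infinity uniformly in $\eps$. By \eqref{res}, it suffices to prove, for each $\eta\in(0,1/2)$ and all large $k$, uniformly in $\eps$, that
\begin{equation}\label{goal}
e^{-\Psi((1+4\eta)s)}<\frac{m_k}{\|\rho_0\|}\le\frac{e^{-\Psi((1-\eta)s)}}{\sqrt{k+1}} .
\end{equation}
By Proposition \ref{eig}, the sums of $(r_j-\ell)_+$ over $j\le k$ and over $j\in I$ both equal $\Phi(s)+O(s^2\log s)$.

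The polynomial
\begin{equation}\label{kill}
p(q)=\prod_{j\le k}\frac{q_j-q}{q_j+\eps}
\end{equation}
gives $m_k\le\|f\|\sqrt{q_{k+1}}\exp\big(-\sum_{j\le k}(r_j-\ell)_+\big)$. The sum in the exponent is at least $\Phi((1-\eta)s)$. This is trivial if $\ell\ge(1-\eta)s$, and otherwise it follows from $\Phi(s)-\Phi((1-\eta)s)\ge c\eta^2s^3$. Since $r_{k+1}=s+O(\log s)$, the right inequality in \eqref{goal} follows.

For the left inequality, let $p$ attain $m_k$. Proposition \ref{wei} gives $|p(q_j)|\le Cm_kq_j^{-5/2}$ for $j\ge j_0$. If $\ell\le(1+3\eta)s$, then \eqref{lag} with $x=\eps$ yields
\[
1\le m_k\exp\big(\Phi(s)+O(s^2\log s)\big),
\]
and we conclude because $\Phi((1+4\eta)s)-\Phi(s)\ge c\eta^2s^3$. If $\ell>(1+3\eta)s$, then Lemma \ref{pol} applies, since $m_k\le\|\rho_0\|$. In both alternatives $|p|\ge1/2$ on $J$. By \eqref{mass}, $m_k^2\ge cs^{-1}e^{-(1+2\eta)s}$, which again gives the left inequality.
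\end{proof}

\subsection{Comparison with a distributed control}
Let $\omega\subset(0,1)$ be a nonempty open set. Consider the equation $u_t=u_{xx}+\mathbf 1_\omega f$, with $u(0,t)=0$ and the same Wentzell condition, in its natural state space $H$. The Gramian is
\[
Q^\omega=\int_0^Te^{-tA}\mathbf 1_\omega e^{-tA}dt,\qquad \mathbf 1_\omega(u,u_1):=(\mathbf 1_\omega u,0).
\]
Let $k^\omega_{\eps,\delta}$ be the number of iterations of Algorithm 1 with $(H,Q^\omega)$ in place of $(\mathcal H,Q)$.

\begin{theorem}\label{worst}
Let $ad>0$ and $b/d<1$, and fix $\delta\in(0,1)$. As $\eps\to0$,
\[
\sup_{U_0\ne0}k_{\eps,\delta}\sim\frac1{\pi^2}\log^2\frac1\eps,\qquad\text{whereas}\qquad
c\,\eps^{-1/4}\le\sup_{U_0\ne0}k^\omega_{\eps,\delta}\le C\eps^{-1/4}\sqrt{\log(1/\eps)} .
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} If $k$ is the least integer with $s\ge(1+\eta)\ell$, the polynomial \eqref{kill} gives $m_k\le e^{-c\eta^2\ell^3}\|\rho_0\|$. We then use \eqref{res}.

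For the distributed control, $0\le Q^\omega\le(2A)^{-1}$. So all but the first $k$ eigenvalues lie in $[0,x_0]$, where $x_0=Ck^{-2}$. Multiply the analogue of \eqref{kill} by $T_k(1-2q/x_0)/T_k(1+2\eps/x_0)$, where $T_k$ is the Chebyshev polynomial. This gives $m_{2k}\le2e^{-ck^2\sqrt\eps}\|\rho_0\|$ for $k^2\eps\le1$, and \eqref{res} applies again.

\emph{Reduction of the lower bounds.} We use a minimax argument, as in \cite{Gr}. Fix $\delta<\delta'<1$, and suppose that
\begin{equation}\label{none}
\text{no $p\in\mathcal P_k^\eps$ satisfies $|p|\le\delta'$ at all eigenvalues of the Gramian.}
\end{equation}
By compactness, the same is true for finitely many eigenvalues $q_j$. The minimax theorem provides a probability vector $(c_j)$ with $\sum c_jp(q_j)^2\ge\delta'^2$ for all $p\in\mathcal P_k^\eps$. Since $e^{-TA}$ has dense range, we can choose $U_0$ so that $\rho_0$ is arbitrarily close to $\sum\sqrt{c_j}\,w_j$. Then $m_k>\delta\|\rho_0\|$, and more than $k$ iterations are needed.

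For the boundary control, take $\eta<\min(1/2,1-\delta')$, and let $k$ be the largest integer with $(1+3\eta)s\le\ell$. Lemma \ref{pol} gives \eqref{none}, because $J$ contains an eigenvalue by Proposition \ref{eig}. Letting $\eta\to0$ proves the first assertion.

\emph{The spectrum of $Q^\omega$.} For $\chi\in C_c^\infty(\omega)$ and $\xi\ge1$, let $w[\chi]=(\chi e^{i\xi x},0)$, in the complexification of $H$. We have
\[
w[\chi]=\xi^{-2}Aw[\chi]+\xi^{-1}w[2i\chi'+\chi''/\xi].
\]
Iterating this identity gives $\|A^{-2}w[\chi]\|\le C\xi^{-4}$, and hence $\|e^{-tA}w[\chi]\|\le C(1+t\xi^2)^{-2}$. It follows that $\|Q^\omega w[\chi]\|\le C\xi^{-2}$. The constants depend on finitely many derivatives of $\chi$. For $w=w[\chi]$, the Lyapunov identity gives
\[
(A+\xi^2)Q^\omega w=w-Q^\omega(A-\xi^2)w-e^{-TA}\mathbf 1_\omega e^{-TA}w=w+O(\xi^{-1}).
\]
Also $(A+\xi^2)w/(2\xi^2)=w+O(\xi^{-1})$. Therefore $Q^\omega w-w/(2\xi^2)=O(\xi^{-3})$. Thus every small $x>0$ lies within $Cx^{3/2}$ of an eigenvalue of $Q^\omega$.

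\emph{Conclusion.} Suppose that $k\geq1$ and that $p\in\mathcal P_k^\eps$ satisfies $|p|\le\delta'$ at all eigenvalues of $Q^\omega$, hence also at $0$. Let $x_1=c_1k^{-2}$ with $c_1$ small, and put $P(x)=p(x)(1-x/x_1)^k$. Let $M=\max_{[0,x_1]}|P|$ be attained at $x_*$. On $[0,x_1/2]$ we have $|p|\le2^kM$, so Chebyshev's inequality \cite{BE} gives $|p|\le12^kM$ on $[0,x_1]$. Hence $x_*\le11x_1/12$.

If $x_*>0$, Bernstein's inequality bounds $|P'|$ by $CkM/\sqrt{x_*x_1}$ between $x_*$ and the nearest eigenvalue. In all cases we get $M\le\delta'+C\sqrt{c_1}\,M$, so $M\le\sqrt{\delta'}$ for small $c_1$. Finally,
\[
1\le P(-\eps)\le M\,T_{2k}(1+2\eps/x_1)\le\sqrt{\delta'}\exp\big(4k^2\sqrt{\eps/c_1}\big).
\]
Thus \eqref{none} holds for $k\le c\eps^{-1/4}$.
\end{proof}

\section{Dimensions two and three}\label{s6}
The rectangle is proposed as a next step in \cite{CIMO}. We consider $u_t=\Delta u$ in $(0,1)\times(0,\pi)^{N-1}$, with $N=2$ or $3$. We impose $u=f$ on the whole face $x=0$, the condition $au_{xx}+du_x-bu=0$ on the face $x=1$, and $u=0$ on the other faces. Written as a dynamic condition, the one at $x=1$ contains surface diffusion. Controls are measured in $L^2$, and the state space is the dual of the form domain of $A-\Delta'$, where $\Delta'$ is the transversal Dirichlet Laplacian.

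A sine expansion splits the system into orthogonal blocks indexed by $\mathbf m\in\{1,2,\dots\}^{N-1}$. With $\tau=|\mathbf m|^2$ and $D_\tau=A^{1/2}(A+\tau)^{-1/2}$, the block is
\[
x'=-(A+\tau)x+D_\tau\beta\,f\qquad\text{in }\ell^2 .
\]
It satisfies \eqref{hyp}, though not uniformly in $\tau$. We denote its Gramian by $Q(\tau)$, the eigenvalues by $q_j(\tau)$, and the function $\mathcal N$ by $\mathcal N_\tau$. Algorithm 1 and Lemma \ref{cg} apply to the direct sum of the blocks.

\begin{lemma}\label{unif}
The following estimates hold uniformly in $\tau\ge1$.
\begin{enumerate}
\item[(a)] The minimum energy control of the block has norm at most $Ce^{-\tau T/3}\|U_0\|$, and $\mathcal N_\tau(r)\le C\|U_0\|^2/r$ for $r\ge1$.
\item[(b)] $(2j\tau)^{-C}e^{-\pi\sqrt j}\le q_j(\tau)\le q_j$, and $q_j(\tau)-q_j(\tau')\ge c\,q_j(\tau')^5/\tau'$ for $\tau'\ge\tau+1$.
\item[(c)] If $Q(\tau)w=qw$ and $\|w\|=1$, then $\|e^{-TA}w\|\ge cq^5\tau^{-3/2}$.
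\end{enumerate}
\end{lemma}
\begin{proof}
With $x=D_\tau w$, we have
\begin{equation}\label{ray}
\ip{Q(\tau)w}{w}=\int_0^Te^{-2\tau t}|L^*x|^2dt,\qquad \|w\|^2=\|x\|^2+\tau\ip{A^{-1}x}{x}.
\end{equation}
Since $e^{-2\tau t}$ is decreasing, \eqref{equiv} holds for the blocks with a uniform constant.

(a) Steer $D_\tau^{-1}U_0$ to zero in \eqref{sys} by a control supported in $(T/2,T)$, and multiply this control by $e^{-\tau t}$. The result is a null control for the block. As $\|D_\tau^{-1}\|\le C\sqrt\tau$, the first bound follows.

Next, $\prod_m(1+2\tau/\lambda_m)\le e^{C\sqrt\tau}$. By Lemma \ref{bla}, the derivative of the Blaschke product of the block at $\lambda_n+\tau$ therefore has modulus at least $e^{-C\sqrt{\lambda_n+\tau}}$. Thus $\sum|\gamma_n|\le C\|U_0\|$ uniformly. Repeat the upper bound in Proposition \ref{tail} with $G(z)=e^{-hz}$, where $h=C_1/r$ and $C_1$ is large. Then $\|E\|\le Ce^{-r/4}\|\xi\|$ and $\|P_+(Gg)\|^2\le h(\sum|\gamma_n|)^2$. This gives the second bound.

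(b) The upper bound follows from \eqref{ray} and the min-max principle. For the lower bound, repeat the second half of the proof of Proposition \ref{eig} with $Y=\tau j^4$ and with $\lambda_n+\tau$ in place of $\lambda_n$. The intervals contain as many points as required there, and $(D_\tau\beta)_n\ge c$ at these points. Small values of $j$ follow by monotonicity.

Let $q=q_j(\tau')$, and let $w$ be a unit vector in the span of the first $j$ eigenvectors of $Q(\tau')$. The proof of Lemma \ref{sep} bounds $A^{1/2}Q(\tau')^2$ uniformly, so $\ip{(A+\tau')w}{w}\le C\tau'q^{-4}$. For $x=D_{\tau'}w$ we get
\[
\ip{A^{-1}x}{x}=\ip{(A+\tau')^{-1}w}{w}\ge cq^4/\tau' .
\]
By \eqref{ray} and the min-max principle, $q_j(\tau)\ge q\,(1+cq^4/\tau')$.

(c) Let $\vartheta=\|e^{-TA}w\|\in(0,1]$, so that $|w(0)|\le C\vartheta$. We apply \eqref{key} to the block at $z=z_0-\vartheta$, where $z_0=\lambda_0+\tau$. The right side is at least $2\ip{(A+\tau)^{-1}w}{w}\ge cq^4/\tau$. The series defining $W$ and $W_T$ show that
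\[
\sqrt q\,\big(|W(-z)|+|W_T(-z)|\big)\le C,
\]
and that $\sqrt q\,|W_T|\le C\vartheta$ and $\sqrt q\,|W'|\le C$ on $[0,\infty)$. The coordinate $n=0$ of the eigenvalue equation reads
\[
W(z_0)=\frac{\sqrt q\,w(0)}{(D_\tau\beta)_0}+e^{-z_0T}W_T(z_0).
\]
Hence $\sqrt q\,|W(z)|\le C\sqrt\tau\,\vartheta$. Now \eqref{key} gives $cq^5/\tau\le C\sqrt\tau\,\vartheta$.
\end{proof}

\begin{theorem}\label{dim}
Let $ad>0$, $b/d<1$ and $\eps=0$.
\begin{enumerate}
\item[(i)] If $N=2$, then $\|f_k-f\|\le Ck^{-1/10}\|U_0\|$ for every $U_0$ and every $k\ge1$.
\item[(ii)] Let $N=3$, and let the coordinates of $U_0$ be independent centered Gaussian variables with standard deviations $(1+n)^{-1}|\mathbf m|^{-2}$. Almost surely, there is $c>0$ such that $\|f_k-f\|\ge c(\log k)^{-3/2}$ for all large $k$. In particular, this holds for a dense set of initial states.
\end{enumerate}
\end{theorem}
\begin{proof}
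(i) Given $r\ge1$ and an integer $M$, let $p$ be the product of the factors $1-q/q_j(m^2)$ over all $m\le M$ and all $j$ with $q_j(m^2)>e^{-r}$. By Lemma \ref{unif}(b) and Proposition \ref{eig}, its degree is at most $Cr^2M$. By Lemma \ref{unif}(a), the blocks $m\le M$ contribute at most $C\|U_0\|^2/r$ to the sum in \eqref{err}. On the whole spectrum we have $|p|\le e^{C_1r^3M}$. The other blocks therefore contribute at most
\[
C\exp\big(2C_1r^3M-2M^2T/3\big)\|U_0\|^2 .
\]
We choose $M=\lceil6C_1r^3/T\rceil$. The squared error is then at most $C\|U_0\|^2/r$ after $Cr^5$ steps.

(ii) Let $w$ be the $j$-th unit eigenvector of block $\mathbf m$, with eigenvalue $q$. Its weight in \eqref{err} is $q^{-1}e^{-2\tau T}\ip{U_0^{\mathbf m}}{e^{-TA}w}^2$. By the Cauchy--Schwarz inequality, the scalar product has standard deviation at least $c\tau^{-1}\|e^{-TA}w\|^2$. It is smaller in modulus than $(j\tau)^{-2}$ standard deviations with probability at most $(j\tau)^{-2}$. These probabilities are summable in $(j,\mathbf m)$.

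By the Borel--Cantelli lemma and Lemma \ref{unif}(c), almost surely all weights are at least $ce^{-C\tau}q^C$. Almost surely we also have $\kappa\ne0$ in the block $(1,1)$. Fix such a $U_0$. Let $p$ be a minimizer in \eqref{err} whose zeros are positive, which exists by Lemma \ref{cg}. Then
\begin{equation}\label{up}
\log|p(q_j(\tau))|\le C\big(\tau+|\log q_j(\tau)|\big)\qquad\text{for all $j$ and all }\tau=|\mathbf m|^2 .
\end{equation}

Call $\log(1/x)$ the \emph{level} of $x>0$. Let $\Delta=C_1\log k$ and $t_0=C_2\Delta^3$. We claim that, if $C_1,C_2,C_3$ are large constants and $k$ is large, then $p$ has no zero of level at least $C_3t_0$. Suppose the contrary. For $0\le i\le t_0/(4\Delta)$, put $t_i=t_0-2i\Delta$. Let $n_i$ be the number of zeros with level in $(t_i-\Delta,t_i+\Delta]$, and let
\[
F_i=\sum_{p(x)=0}\big(\log(1/x)-t_i-\Delta\big)_+ ,
\]
counting multiplicities in both cases. Then
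\begin{equation}\label{rec}
F_i\ge(C_3-2)t_0,\qquad F_{i+1}-F_i\ge2\Delta\sum_{l<i}n_l .
\end{equation}

By Landau's theorem \cite{La}, the number of integers up to $X$ that are sums of two squares is asymptotic to a positive multiple of $X/\sqrt{\log X}$. So the $n_i+1$ smallest distinct values $\tau$ of $|\mathbf m|^2$ are at most $C(n_i+1)\log k\le k^2$. Choose $j$ with $|\pi\sqrt j-t_i|\le\pi$. For large $C_1$, Lemma \ref{unif}(b) shows that the corresponding $n_i+1$ eigenvalues $q_j(\tau)$ have levels within $\Delta/2$ of $t_i$. Their mutual distances are at least $e^{-Ct_0}$. One of them, say $q$, is therefore at distance at least $\frac12e^{-Ct_0}$ from all the $n_i$ zeros just counted.

In $|p(q)|=\prod|1-q/x|$, these $n_i$ zeros contribute at least $e^{-Cn_it_0}$. The zeros of higher level contribute at least $e^{F_i}$. Those of lower level contribute at least $1-ke^{-\Delta/2}\ge1/2$. Comparing with \eqref{up}, we get $F_i\le C(n_i+1)t_0$, where $C$ does not depend on $C_2$ or $C_3$. For large $C_3$, this implies
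\[
n_i\ge cF_i/t_0 .
\]
By \eqref{rec}, $F_{i+2l}\ge F_i+2cl^2\Delta F_i/t_0$. Hence $F_i$ at least doubles every $C\sqrt{t_0/\Delta}$ steps. There is room for at least $c\sqrt{t_0/\Delta}\ge c\sqrt{C_2}\log k$ doublings. For large $C_2$ we obtain $n_i>k$ for some $i$, a contradiction. This proves the claim.

It follows that $p\ge1/2$ on $[0,e^{-2C_3t_0}]$. Proposition \ref{tail} for the block $(1,1)$ now gives $\|f_k-f\|^2\ge c/t_0\ge c(\log k)^{-3}$.
\end{proof}

\section{Conclusion}\label{s7}
For System \eqref{sys} with $ad>0$ and $b/d<1$, the unpenalized CG controls converge according to the exact law \eqref{law}. For initial states outside a hyperplane, the number of iterations is given asymptotically by an explicit function of the tolerance and the penalization. Because the control acts at one point, the eigenvalues of the Gramian decay like $e^{-\pi\sqrt j}$, and this makes the exact iteration fast. Algebraic convergence persists in the rectangle and is lost in the three-dimensional box of Section \ref{s6}.

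Several questions are not settled here. We do not know whether the exponents $1/10$ and $3/2$ in Theorem \ref{dim} are optimal. The case $b/d\ge1$, where the first eigenvalue is not positive, is not covered. Finally, we have not analyzed discretization or rounding errors, which can delay the convergence of CG.

\begin{thebibliography}{99}
\bibitem{BeKu} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.}, 39:300--329, 2001.
\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{BK} F. Ben Belgacem and S. M. Kaber. Ill-conditioning versus ill-posedness for the boundary controllability of the heat equation. \emph{J. Inverse Ill-Posed Probl.}, 23(4), doi:10.1515/jiip-2014-0006.
\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
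\bibitem{Bo} F. Boyer. On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems. \emph{ESAIM Proc.}, 41:15--58, 2013.
\bibitem{CGL} C. Carthel, R. Glowinski, and J.-L. Lions. On exact and approximate boundary controllabilities for the heat equation: a numerical approach. \emph{J. Optim. Theory Appl.}, 82:429--484, 1994.
\bibitem{CIMO} S. E. Chorfi, M. I. Ismailov, L. Maniar, and I. \"Oner. Boundary null controllability of the heat equation with Wentzell boundary condition and Dirichlet control. arXiv:2408.01740, 2024.
\bibitem{DE} J. Dard\'e and S. Ervedoza. On the cost of observability in small times for the one-dimensional heat equation. \emph{Anal. PDE}, 12:1455--1488, 2019.
\bibitem{EHN} H. W. Engl, M. Hanke, and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.
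\bibitem{Ga} J. B. Garnett. \emph{Bounded Analytic Functions}. Springer, revised first edition, 2007.
\bibitem{GLH} R. Glowinski, J.-L. Lions, and J. He. \emph{Exact and Approximate Controllability for Distributed Parameter Systems: A Numerical Approach}. Cambridge University Press, 2008.
\bibitem{Gr} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.
\bibitem{Ki} S. Kindermann. Convergence rates of the Hilbert uniqueness method via Tikhonov regularization. \emph{J. Optim. Theory Appl.}, 103:657--673, 1999.
\bibitem{Kw} S.-S. Kwon. Quantitative soft-to-hard terminal constraint convergence for the heat equation. arXiv:2605.14060, 2026.
\bibitem{La} E. Landau. \"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. \emph{Arch. Math. Phys. (3)}, 13:305--312, 1908.
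\bibitem{MiZ} S. Micu and E. Zuazua. On the regularity of null-controls of the linear 1-d heat equation. \emph{C. R. Math. Acad. Sci. Paris}, 349:673--677, 2011.
\bibitem{MuZ} A. M\"unch and E. Zuazua. Numerical approximation of null controls for the heat equation: ill-posedness and remedies. \emph{Inverse Problems}, 26:085018, 2010.
\bibitem{Ne} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem{Ra} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187:1213--1228, 1996.
\bibitem{Sc} L. Schwartz. \emph{\'Etude des sommes d'exponentielles r\'eelles}. Hermann, 1943.
\bibitem{Wid} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.}, 121:1--35, 1966.
\bibitem{Win} R. Winther. Some superlinear convergence results for the conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 17:14--17, 1980.
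\end{thebibliography}
\end{document}
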